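# The Value of File Size Information for User Association in Dense Millimeter Wave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a user of a dense millimeter wave (mmWave) network is associated with a base station (mBS) before the size of its file is observed. We use the infinite-buffer model of Nalavade, Kasbekar and Borkar, with i.i.d. files of at most $M$ packets, $L$ mini-slots per slot and linear holding costs. Their Whittle index policy is size-blind in this sense. Suppose that the packet arrival rate is less than $\rho$ times the service rate of the slowest mBS, and that the holding costs differ by a factor of at most $\kappa$. For $\rho\le1$, we prove that the worst-case ratio of the optimal size-blind cost to the optimal size-aware cost is, up to absolute constants,
$$\min\{\sqrt M,\sqrt L,\kappa\}+\min\{\sqrt M,\sqrt\kappa,1/(1-\rho)\}.$$
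Under the stability condition of that model ($\rho=1$), and with unrestricted holding costs, this is $\Theta(\sqrt M)$ for every $L$. Under the same condition, we give an explicit size-aware policy that is within an absolute constant factor of the best policy that knows all future file sizes, though not future channel outcomes. For every fixed $\rho>1$ and unrestricted holding costs, the worst-case ratio jumps to $\Theta(M)$.

## I. Introduction

Dense mmWave deployments place many base stations within reach of each user, so the rule that associates users with mBSs has a large effect on congestion. Users also differ widely in the amount of data they bring. A user could report this amount on arrival, and a network designer needs to know whether such a report is worth collecting.

Nalavade, Kasbekar and Borkar [1] model a network in which each user brings a file with a random number of packets, each slot consists of mini-slots, and each mBS charges its own holding cost per packet. They assume that every mBS could carry the whole load by itself, and they propose a policy based on the Whittle index [2]. In their dynamic programming equation, the action is chosen before the file size is revealed. Their policy and the five policies with which they compare it are therefore *size-blind*. This is no restriction when all files have one packet, but it becomes one when sizes vary.

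In this paper, we determine the worst-case cost of this restriction. Our results are the following.

1. Under the stability condition of [1], an explicit policy that sees the current file size is within an absolute constant factor of every policy that knows the entire sequence of file sizes (Theorem 1). The constant does not depend on the number of mBSs, their rates and costs, or the size distribution.
2. Under the same condition, there are two-mBS networks with unequal holding costs in which every size-blind policy, including the Whittle index policy, costs $\Omega(\sqrt M)$ times the size-aware optimum. The best size-blind policy never loses more than $O(\sqrt M)$. Theorem 2 gives the exact order as a function of $M$, $L$, the spread of the holding costs and the load.
3. If the arrival rate may exceed the rate of the slowest mBS by any fixed factor, and holding costs are unrestricted, then the worst-case loss is $\Theta(M)$ (Theorem 3). The order thus changes exactly at the stability condition of [1].

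The main technical step is a pair of matching bounds for one heavily loaded mBS that can divert files at a size-dependent price. They hold uniformly over file size distributions, without a diffusion limit.

Section II reviews earlier work and Section III defines the problem. Sections IV and V develop the bounds for one mBS. Section VI presents the size-aware policy. Sections VII and VIII determine the loss with and without the stability condition, and Section IX concludes.

## II. Related Work

Whittle index policies for routing unit arrivals to parallel queues are studied in [3], [4] and [5]. The closest work to ours is [1], which extends [3] to random files and mini-slots. It studies indexability and compares size-blind policies by simulation, but gives no bound on the distance to an optimal policy. In [6], the Whittle index policy is shown to be an arbitrarily poor approximation for a machine replenishment problem. Our lower bounds apply to all size-blind policies, and none of our proofs uses indexability.

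There is a large literature on size-aware dispatching for minimizing mean job delay. Assignment by size intervals was introduced in [7] and is optimal among state-free rules [8]. It can be much better or much worse than joining the queue with the least work [9]. Heuristics for heterogeneous servers with job-specific holding costs are derived in [10]. For identical servers, [11] gives a heavy-traffic optimal policy that uses both size and backlog thresholds, and [12] analyzes a fluid model. The gains in mean job delay come from keeping short jobs from waiting behind long ones. The cost in [1] is charged per packet, so the order of service does not affect it. The gains found here arise from differences between the mBSs. We know of no earlier tight worst-case comparison of the size-blind and size-aware optima for this cost.

Spencer, Sudan and Xu [13] show that knowledge of future arrivals and services has unbounded value for an overloaded queue with a diversion budget. Theorem 1 shows that knowledge of future arrivals has bounded value under the condition of [1].

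We borrow three ideas. A window whose length is the ratio of the diversion price to the holding cost appears in the lookahead policy of [14], and Lemma 3 uses one such window for each file size. Theorem 2 uses Kingman's bound [15]. The bound on debts in Theorem 3 is the harmonic sum argument for the greedy cup game [16].

## III. System Model and Problem Formulation

There are $K$ mBSs with infinite buffers, all initially empty. Just before slot $n\ge1$, a file of $A(n)$ packets arrives and is sent whole to one mBS. The sizes are i.i.d., with $P(A=j)=p_j$ for $0\le j\le M$, where size $0$ means that no user arrives. Put
$$m=E[A]>0,\qquad b=E[A^2]/m,$$
so that $\max(1,m)\le b\le M$.

In each of the $L$ mini-slots of a slot, mBS $i$ can serve one packet with probability $r_i\in(0,1)$, independently of everything else. Let $S_i(n)$ be the resulting binomial number of service opportunities, and let $\mu_i=Lr_i$. We assume that $m<\sum_i\mu_i$. Let $Z_i(n)$ be the backlog that file $n$ finds at mBS $i$, and let $Y_i(n)\in\{0,A(n)\}$ be the number of packets sent there. Then
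$$X_i(n)=Z_i(n)+Y_i(n),\qquad Z_i(n+1)=(X_i(n)-S_i(n))^+.$$
Given holding costs $C_i>0$, the cost of a policy $\pi$ is
$$J(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\sum_{i=1}^KC_iE[X_i(n)].$$

The decision for file $n$ may always use private randomness and the service variables of slots before $n$. A policy is

- *size-blind* if it may also use $A(1),\dots,A(n-1)$;
- *size-aware* if it may also use $A(1),\dots,A(n)$;
- *clairvoyant* if it may also use all past and future sizes.

Let $J_{\rm b}\ge J_{\rm a}\ge J_{\rm c}$ be the infimal costs in these three classes. All policies in [1] are size-blind. Conversely, the size-blind policies that we construct can make their decisions at the start of slot $n-1$, as in [1].

Let $\Gamma(M,L,\kappa,\rho)$ be the supremum of $J_{\rm b}/J_{\rm a}$ over all networks, with any $K$, that satisfy
$$\max_iC_i\le\kappa\min_iC_i,\qquad m<\rho\min_i\mu_i.$$
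We allow $\kappa=\infty$. The stability condition of [1] is the case $\rho=1$, namely
$$m<\min_i\mu_i.\tag{1}$$

We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$, and $x\asymp y$ if also $y\lesssim x$. For a non-negative process $F$, we write $\langle F\rangle$ for the limit of $N^{-1}\sum_{n\le N}E[F(n)]$ along a sequence of horizons on which all the finitely many averages under discussion converge. Our lemmas hold for every such sequence. We always have $\sum_iC_i\langle X_i\rangle\le J(\pi)$. When bounding $J(\pi)$ from above, we choose the sequence so that equality holds.

## IV. Cost of a File

Define
$$g_i(j)=C_i\Big(j+\frac{j^2}{\mu_i}\Big),\qquad w_i=C_i\Big(1+\frac b{\mu_i}\Big),$$
so that $E[g_i(A)]=mw_i$. The next two lemmas show that $g_i(j)$ is, up to constants, the cost of serving a file of size $j$ at an uncongested mBS $i$.

**Lemma 1.** *Under a clairvoyant policy of finite cost,*
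$$\langle Y_i\rangle\le\mu_i,\qquad\langle X_i\rangle\ge\frac{\langle Y_i(Y_i+1)\rangle}{2\mu_i},\qquad C_i\langle X_i\rangle\ge\frac{\langle g_i(Y_i)\rangle}3.$$
*If the policy is size-blind, then $\langle Y_i^2\rangle=b\langle Y_i\rangle$ and $\langle g_i(Y_i)\rangle=w_i\langle Y_i\rangle$.*

*Proof.* Drop the index $i$. Since $X$ rises by at most $M$ per slot, $X(N)^2\le2M\sum_{n\le N}X(n)$. Hence $E[Z(N+1)]\le E[X(N)]=o(N)$. The first claim follows, because $Z(N+1)\ge\sum_{n\le N}(Y(n)-S(n))$.

Let $\phi(x)=\sum_{k=1}^x\min(k,M)$. This function is superadditive, and $\phi(x)-\phi((x-s)^+)\le sx$. As $S(n)$ is independent of $X(n)$,
$$E[\phi(Z(n+1))]\ge E[\phi(Z(n))]+E[\phi(Y(n))]-\mu E[X(n)].$$
Average over $n$, using $\phi(x)\le Mx$ and $\phi(Y)=Y(Y+1)/2$. This gives the second claim. Together with $X\ge Y$, it gives the third. Finally, a size-blind decision is independent of the current size. ∎

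We may take service to be first-come first-served, since the order does not affect the cost.

**Lemma 2.** *Under a size-aware policy, let some of the files sent to mBS $i$ be marked on arrival. Let $Y'(n)$ count the marked packets that arrive and $X'(n)$ those present. If $E[Y'(n)\mid Z_i(n)]\le\ell$ for all $n$, then*
$$C_i\sum_{n\le N}E[X'(n)]\le\sum_{n\le N}E[g_i(Y'(n))]+\frac{\ell C_i}{\mu_i}\sum_{n\le N}E[X_i(n)].$$
*In particular, if $E[Y_i(n)\mid Z_i(n)]\le\ell<\mu_i$ for all $n$, then*
$$C_i\langle X_i\rangle\le\frac{\langle g_i(Y_i)\rangle}{1-\ell/\mu_i}.$$

*Proof.* A packet in position $k$ leaves after $k/r_i$ mini-slots on average. It is therefore counted in at most $1+k/\mu_i$ slots on average. So marked file $n$ contributes at most $E[Y'(n)(1+(Z_i(n)+Y'(n))/\mu_i)]$ packet-slots. Sum over $n$ and use $Z_i\le X_i$. For the last claim, mark all files. ∎

## V. Diversion of Files from a Loaded mBS

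In this section we consider mBS 1 and drop its index. Fix a set of sizes $\mathcal J\subseteq\{1,\dots,M\}$, and put
$$B(n)=A(n)1\{A(n)\in\mathcal J\},\qquad a=E[B],\qquad\beta=E[B^2]/a.$$
We assume that $\mu/2<a<\mu$. Then $\beta\ge1$ and $\mu<2\beta$.

Fix integer prices $\tau_j\ge0$ that are non-decreasing in $j\in\mathcal J$, and set $\tau_0=0$. Let $D(n)=B(n)$ if file $n$ is not sent to mBS 1, and $D(n)=0$ otherwise. The quantity of interest is
$$G=\langle Z\rangle+\langle\tau_BD\rangle,$$
which is the backlog plus a price of $\tau_j$ for each packet diverted in a file of size $j$.

For $u\ge0$, define
$$\Psi(u)=(\mu-a)u+E[B(u-\tau_B)^+].$$
This function is convex and strictly increasing, with $\Psi(0)=0$ and $\Psi(u)\le\mu u$. Its inverse $\psi$ is concave. With $x\wedge y=\min(x,y)$, put
$$\Phi(H)=\frac{\psi(H)}{2H}E[(B\wedge H-S)^2]+E[B\psi(B);B>H].$$

Intuitively, $\psi(x)$ is the marginal cost of a packet at a large backlog $x$. The first term of $\Phi(H)$ accounts for fluctuations below the level $H$, and the second for single files that exceed it. Lemmas 3 and 5 show that the least possible $G$ has the order of $\min_{H\ge8\beta}(H+\Phi(H))$, with or without knowledge of future sizes.

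**Lemma 3.** *Under a clairvoyant policy of finite cost, $\Phi(H)\lesssim H$ for every $H\ge4G+8\beta$.*

*Proof.* Note that $G+\mu\le H/4$.

**Step 1: a random walk that does not depend on the policy.** Let $(B_l,S_l)$ be i.i.d. copies of $(B,S)$, and define
$$R_h=\sum_{l=1}^h\big(B_l1\{l\le\tau_{B_l}\}-S_l\big),\qquad W_k=\max_{0\le h\le k}R_h.$$
Then $E[R_h]=-\Psi(h)$. For $h\le k<n$, the queue recursion gives
$$Z(n)\ge\sum_{l=1}^h\big(B(n-l)-D(n-l)-S(n-l)\big).$$
Since $0\le D\le B$, it follows that
$$Z(n)+\sum_{l=1}^kD(n-l)1\{l\le\tau_{B(n-l)}\}\ge\sum_{l=1}^h\big(B(n-l)1\{l\le\tau_{B(n-l)}\}-S(n-l)\big).$$
Maximize over $h$, take expectations and average over $n$. A diverted file of size $j$ appears on the left for at most $\tau_j$ values of $n$. Therefore
$$E[W_k]\le G\quad\text{for all }k.\tag{2}$$

**Step 2: large files.** We have
$$W_l-W_{l-1}=\big(B_l1\{l\le\tau_{B_l}\}-S_l-(W_{l-1}-R_{l-1})\big)^+.$$
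The variable $S_l+W_{l-1}-R_{l-1}$ is independent of $B_l$, and its mean is at most $H/4+\Psi(l-1)$. Jensen's inequality and (2) yield
$$G\ge\sum_{l\ge1}E\Big[\big(B1\{l\le\tau_B\}-H/4-\Psi(l-1)\big)^+\Big].$$
Let $B=j>H$. If $l\le\tau_j$ and $l-1\le\psi(j)/4$, then $\Psi(l-1)\le j/4$ by convexity, and the positive part is at least $j/2$. There are at least $(\tau_j\wedge\psi(j))/4$ such $l$. Hence
$$E[B(\tau_B\wedge\psi(B));B>H]\le8G.$$

For $j\in\mathcal J$ with $j>H$, we also have $E[B;B\le j]\ge a-a\beta/j\ge a/2$. As the prices are non-decreasing,
$$j=\Psi(\psi(j))\ge(a/2)(\psi(j)-\tau_j)^+.$$
Thus $\psi(j)\le(\tau_j\wedge\psi(j))+2j/a$, and
$$E[B\psi(B);B>H]\le8G+2\beta\le2H.\tag{3}$$

**Step 3: fluctuations.** Put $t=\psi(H)\ge H/\mu\ge4$ and $k=\lfloor t\rfloor\ge t/2$. Let $\delta=\mu-E[B\wedge H]\in(0,\mu]$. By (3),
$$t\delta=t(\mu-a)+tE[(B-H)^+]\le3H.$$
Let $U=\sum_{l\le k}(B_l\wedge H-S_l+\delta)$, which has mean zero. Then
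$$U\le R_k+\sum_{l\le k}B_l1\{l>\tau_{B_l}\}+3H.$$
The middle sum has mean at most $\Psi(k)\le H$. So (2) gives $E|U|=2E[U^+]\le10H$.

Split each $S_l$ into its Bernoulli terms. Then $U$ is a sum of independent centered variables bounded by $H$ in absolute value. With $s^2=E[U^2]$, this implies $E[U^4]\le3s^4+H^2s^2$. If $s\ge H$, Hölder's inequality gives
$$E|U|\ge s^3/\sqrt{E[U^4]}\ge s/2.$$
Hence $s\le20H$ in all cases, and
$$tE[(B\wedge H-S)^2]=ts^2/k+t\delta^2\le801H^2.$$
Together with (3), this gives $\Phi(H)\le403H$. ∎

We will also need the following special case.

**Lemma 4.** *Let $\mathcal J=\{1,\dots,M\}$ and $\tau_j=\tau$ for all $j\in\mathcal J$. Put $\sigma^2=\mathrm{Var}(A-S)$ and $\Delta=\mu-m$. Under the hypotheses of Lemma 3,*
$$\sigma^2\min\Big\{\frac\tau{\max(M,H)},\frac1\Delta\Big\}\lesssim H.$$

*Proof.* Let $M'=\max(M,H)$ and $q=\psi(M')/M'$. By concavity, $\psi(x)\ge qx$ on $[0,M']$. Hence
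$$\Phi(H)\ge\frac q2E[(A\wedge H-S)^2]+qE[A^2;A>H]\ge\frac{q\sigma^2}4.$$
Since $\Psi(u)=\Delta u$ for $u\le\tau$, we have $\psi(M')\ge\min(\tau,M'/\Delta)$. Now apply Lemma 3. ∎

For the upper bound, fix $H\ge8\beta$ and let
$$T(x)=\min\{\psi(x),\,x\psi(H)/H\},\qquad x\ge0.$$
The *diversion rule with parameter $H$* is as follows. A file of size $j\in\mathcal J$ is diverted with probability $1/2$ if $\tau_j<T(Z(n))$. All other files with sizes in $\mathcal J$ are sent to mBS 1. No file with size outside $\mathcal J$ is sent there.

**Lemma 5.** *Under the diversion rule, $G\le2H+6\Phi(H)$.*

*Proof.* Put $t=\psi(H)$. Extend $T$ by zero to $x<0$, and let $V(x)=\int_0^xT(u)\,du$. On $[0,\infty)$, the function $T$ is increasing and concave with $T(0)=0$, so it is subadditive. Therefore
$$V(x+u)\le V(x)+uT(x)+V(|u|)\tag{4}$$
for all real $x,u$.

Fix a slot, and write $\zeta=B-D-S$, so that $V(Z(n+1))=V(Z+\zeta)$. Since $T(x)=\psi(x)$ for $x\ge H$,
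$$\begin{aligned}E[\zeta T(Z)+\tau_BD\mid Z]&=-(\mu-a)T(Z)-\tfrac12E[B(T(Z)-\tau_B)^+\mid Z]\\&\le-\tfrac12\Psi(T(Z))\le\tfrac12(H-Z).\end{aligned}\tag{5}$$

Considering $D=0$ and $D=B$ separately, we see that
$$|\zeta|\le|B\wedge H-S|+(B-H)^++D\wedge S.$$
The function $V$ is convex and $V(3x)\le9V(x)$. So $V(x+y+z)\le3(V(x)+V(y)+V(z))$ for $x,y,z\ge0$. Also $V(x)\le tx^2/(2H)$ and $V(x)\le x\psi(x)$. Finally, $(D\wedge S)^2\le DS$, and $S$ is independent of $D$. Thus
$$E[V(|\zeta|)]\le3\Phi(H)+\frac{3\mu}{2H}\,tE[D]\le3\Phi(H)+\tfrac38\big(E[\tau_BD]+H\big).\tag{6}$$
The last step uses $\mu\le H/4$ and $tD\le\tau_BD+B(t-\tau_B)^+$.

Combine (4)–(6) and average over slots, using $V\ge0$ and $V(Z(1))=0$. We obtain
$$\tfrac12\langle Z\rangle+\tfrac58\langle\tau_BD\rangle\le\tfrac78H+3\Phi(H),$$
which implies the claim. ∎

## VI. Size-Aware Association Policy

Assume (1) and $K\ge2$. For each size $j$, fix a *preferred* mBS that minimizes $g_i(j)$. Let $a_i$ be the mean number of packets per slot in files that prefer mBS $i$. The policy $\pi^*$ is defined as follows.

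If $a_i\le\mu_i/2$ for all $i$, send every file to its preferred mBS.

Otherwise, relabel so that $a_1>\mu_1/2$. Let $\mathcal J$ be the set of sizes that prefer mBS 1, and set
$$\tau_j=\Big\lfloor\min_{i\ne1}\frac{g_i(j)}{C_1j}\Big\rfloor,\qquad j\in\mathcal J.$$
These prices are non-decreasing and at least $1$. Let $H^*$ minimize $H+\Phi(H)$ over the integers $H\ge8\beta$, and apply the diversion rule with parameter $H^*$. Send a diverted file to an mBS that minimizes $g_i(j)$ over $i\ne1$. Send files with sizes outside $\mathcal J$ to their preferred mBSs.

Each decision of $\pi^*$ uses only the current file size and the backlog of at most one mBS.

**Theorem 1.** *For every network with $K\ge2$ that satisfies (1), $J(\pi^*)\lesssim J_{\rm c}$.*

*Proof.* Let $J$ be the cost of any clairvoyant policy of finite cost, and let $J_0=E[\min_ig_i(A)]$. Lemma 1 gives $J_0\le3J$. In the first case of the definition, Lemma 2 gives $J(\pi^*)\le2J_0$.

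In the second case, scale the costs so that $C_1=1$. Under $\pi^*$, mBS 1 costs at most $\langle Z\rangle+a\le\langle Z\rangle+J_0$. Since $a>m/2$, the conditional mean input of any other mBS $i$ is at most
$$m-a/2\le3m/4<3\mu_i/4.$$
For $j\in\mathcal J$ we have $\min_{i\ne1}g_i(j)\le2j\tau_j$. By Lemma 2, the other mBSs together cost at most $4(J_0+2\langle\tau_BD\rangle)$. Lemma 5 now gives
$$J(\pi^*)\lesssim J_0+H^*+\Phi(H^*).$$

Under the clairvoyant policy, Lemma 1 gives
$$G\le\langle X_1\rangle+\sum_{i\ne1}\langle g_i(Y_i)\rangle\le3J.$$
Also $1\le\beta\le2E[B^2]/\mu_1\le2J_0$. Hence $H=\lceil4G+8\beta\rceil\lesssim J$. By the choice of $H^*$ and Lemma 3,
$$H^*+\Phi(H^*)\le H+\Phi(H)\lesssim J.\qquad∎$$

## VII. Loss under the Stability Condition

**Theorem 2.** *Let $M,L\ge1$, $1\le\kappa\le\infty$ and $0<\rho\le1$. With $1/0=\infty$, put*
$$\gamma_1=\min\{\sqrt M,\sqrt L,\kappa\},\qquad\gamma_2=\min\Big\{\sqrt M,\sqrt\kappa,\frac1{1-\rho}\Big\}.$$
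*Then $\Gamma(M,L,\kappa,\rho)\asymp\gamma_1+\gamma_2$. The upper bound holds even for $J_{\rm b}/J_{\rm c}$. The lower bound needs only two mBSs and two file sizes.*

The two terms have different causes. Mini-slots allow a fast but expensive mBS to clear a large file in a few slots, so it pays to send *large* files there. This gives $\gamma_1$. A cheap mBS near saturation must shed some load, and it pays to shed *small* files. This gives $\gamma_2$.

*Proof of the upper bound.* We may assume that $K\ge2$ and $w_1\le w_2\le\dots\le w_K$. Let $J$ be the cost of a clairvoyant policy of finite cost. By Lemma 2,
$$J_{\rm b}\le\frac{mw_1}{1-m/\mu_1},\qquad J_{\rm b}\le3m\sqrt{w_1w_2}.\tag{7}$$
For the first bound, send all files to mBS 1. For the second, send each file to mBS 2 with probability $\epsilon=\frac12\sqrt{w_1/w_2}$ and to mBS 1 otherwise. This costs at most $mw_1/\epsilon+2\epsilon mw_2$.

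We first show that
$$J_{\rm b}\le18\kappa J.\tag{8}$$
Let $w_*=(\min_iC_i)(1+b/\max_i\mu_i)$. Lemma 1 gives $J\ge mw_*/3$. If $\max_i\mu_i\ge2m$, sending all files to the fastest mBS costs at most $2\kappa mw_*$. Otherwise all the rates lie in $(m,2m)$, so $w_i\le2\kappa w_*$ for all $i$, and (7) applies. This proves (8).

Next let $Q=\min(M,L)$. For $1\le j\le M$,
$$g_i(j)\ge\frac{jw_i}b,\qquad g_i(j)\ge\frac{j^2w_i}{Q+b}.\tag{9}$$
The first inequality uses $b\ge1$. The second uses $g_i(j)\ge C_ij^2(1/M+1/\mu_i)$ and $1/M+1/\mu_i\ge\max(1/Q,1/\mu_i)$.

Suppose that $\sum_{i\ge k}\langle Y_i^2\rangle\ge mb/2$, which always holds for $k=1$. By Lemma 1 and (9),
$$J\ge\frac{mw_1}{3b},\qquad J\ge\frac{mbw_k}{6(Q+b)}.$$
Use the second bound if $b\ge Q$, and the geometric mean of the two otherwise. This gives
$$J\ge\frac m{12}\sqrt{\frac{w_1w_k}Q}.\tag{10}$$

**Case I: $\mu_1\ge2m$ or $\langle Y_1^2\rangle\le mb/2$.** Apply (7) and (10), with $k=1$ or $k=2$ respectively. We get $J_{\rm b}\le36\sqrt Q\,J$. With (8), this gives $J_{\rm b}\lesssim\gamma_1J$.

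**Case II: $\mu_1<2m$ and $\langle Y_1^2\rangle>mb/2$.** Scale the costs so that $C_1=1$. Lemma 1 gives $J\ge b/8$. Since $mw_i\le2C_ib$, (7) gives
$$J_{\rm b}\le\frac{16J}{1-\rho},\qquad J_{\rm b}\le48\sqrt\kappa\,J.$$
It remains to show that $J_{\rm b}\lesssim\sqrt M\,J$.

We use the notation of Lemma 4, with $\tau=\lfloor w_2/b\rfloor$ and $H=4G+8b$. By Lemma 1 and (9), $G\le3J$, and so $H\le76J$.

Kingman's bound [15] states that if $Z(1)=0$ and $Z(n+1)=(Z(n)+\zeta(n))^+$, where the $\zeta(n)$ are i.i.d. with negative mean and finite variance, then $E[Z(n)]\le\mathrm{Var}(\zeta)/(2|E[\zeta]|)$. Let $0\le z\le m/2$. Send each file to mBS 2 with probability $z/m$, and to mBS 1 otherwise. The increments at mBS 1 have mean $-(\Delta+z)$ and variance at most $\sigma^2+zm$. Applying Kingman's bound at mBS 1 and Lemma 2 at mBS 2, we get
$$J_{\rm b}\le\frac{3m}2+\frac{\sigma^2}{2(\Delta+z)}+2zw_2.\tag{11}$$

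If the minimum in Lemma 4 equals $1/\Delta$, then $z=0$ gives $J_{\rm b}\lesssim H$. Otherwise $\sigma^2\tau\lesssim H\max(M,H)$. We have $\sigma^2\le mb+\mu_1\le3mb$ and $m\le b\le\min(M,H/8)$. Therefore
$$\sigma^2w_2\le b\sigma^2(\tau+1)\lesssim bH\max(M,H)+mb^2\lesssim MH^2.$$
Take $z=\sigma^2/(\sqrt M\,H)$, which is at most $3m/8$. Then (11) gives $J_{\rm b}\lesssim\sqrt M\,H\lesssim\sqrt M\,J$. Thus $J_{\rm b}\lesssim\gamma_2J$ in Case II. ∎

*Proof of the lower bound.* Since $\Gamma\ge1$, we need to treat each of $\gamma_1$ and $\gamma_2$ only when it exceeds a large absolute constant. In both examples, the remaining probability is placed on size $0$.

**Example 1.** Let $k=\lfloor\gamma_1^2\rfloor$ and $\epsilon=\rho/8$. Take
$$\mu_1=\tfrac12,\quad\mu_2=\tfrac k2,\quad C_1=1,\quad C_2=\sqrt k,\quad p_1=\epsilon,\quad p_k=\epsilon k^{-3/2}.$$
This network is admissible, because $k\le\min(M,L,\kappa^2)$ and $m\le\rho/4$.

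Both $mw_1$ and $mw_2$ are at least $\epsilon\sqrt k$. So Lemma 1 gives $J_{\rm b}\ge\epsilon\sqrt k/3$. Now send size $1$ to mBS 1 and size $k$ to mBS 2. By Lemma 2, this costs at most $2(p_1g_1(1)+p_kg_2(k))=12\epsilon$. Hence $\Gamma\ge\sqrt k/36\gtrsim\gamma_1$.

**Example 2.** Let $k=\lfloor\gamma_2^2\rfloor$ and $m=\frac12-1/\gamma_2>\frac14$. Take
$$\mu_1=\mu_2=\tfrac12,\quad C_1=1,\quad C_2=k,\quad p_1=\frac m2,\quad p_k=\frac m{2k}.$$
This network is admissible, because $k\le\min(M,\kappa)$ and $\rho\ge1-1/\gamma_2$. Send size $k$ to mBS 1 and size $1$ to mBS 2. By Lemma 2,
$$J_{\rm a}\le2(p_kg_1(k)+p_1g_2(1))\le3k.$$

Now consider a size-blind policy of finite cost $J$. Here
$$b=\frac{k+1}2,\qquad w_2\ge k^2,\qquad\sigma^2\ge m(b-m)\ge\frac k8,\qquad\frac1\Delta\ge\sqrt k.$$
Choose $\tau=k^2$. The size-blind part of Lemma 1 gives $G\le3J$. Apply Lemma 4, with maximum size $k$ and $H=4G+8b\ge k$. It gives
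$$k\min\{k^2/H,\sqrt k\}\lesssim H,$$
and hence $H\gtrsim k^{3/2}$. Since $H\le12J+8k$ and $k$ is large, $J\gtrsim k^{3/2}$. Hence $\Gamma\gtrsim\sqrt k\gtrsim\gamma_2$. ∎

**Remark 1.** Take $\rho=1$ and $\kappa=\infty$ in Example 2. For every $L$, the Whittle index policy then costs $\Omega(\sqrt M)$ times as much as a rule that observes no queue at all. In the other direction, Theorem 1 shows that under (1), $\pi^*$ never costs more than a constant times the Whittle index policy. Widely spread holding costs are necessary for a large gap: under (1), Theorem 2 gives $J_{\rm b}\lesssim\kappa J_{\rm c}$.

## VIII. Loss without the Stability Condition

Condition (1) is stronger than is needed for the network to be stabilizable. For example, the finite-buffer simulations in Fig. 2 of [1] have $m=20.2$ and $\min_i\mu_i=9$. We now show that any fixed relaxation of (1) changes the order of the worst-case loss.

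**Theorem 3.** *For all $M,L\ge1$ and $\rho>1$,*
$$\frac{M+1}2\le\Gamma(M,L,\infty,\rho)\lesssim M(1+\ln\rho).$$
*For networks with $K$ mBSs, $\ln\rho$ in the upper bound can be replaced by $\ln\min(K,\rho)$.*

*Proof of the lower bound.* The case $M=1$ is trivial, so let $M\ge2$. For small $\delta>0$, put $m=\delta^2$ and
$$p_1=\delta m,\quad p_M=\frac{(1-\delta)m}M,\quad\mu_1=(1-\delta+\delta^2)m,\quad\mu_2=\delta,\quad C_2=1.$$
Then $b=\delta+(1-\delta)M$, and $m<\rho\min_i\mu_i$ when $\delta$ is small.

By Lemma 1, every size-blind policy of finite cost has $\langle Y_2\rangle\ge m-\mu_1=\delta(1-\delta)m$. By the same lemma, it costs at least $(1-\delta)m(b+1)/2$.

Now send size $1$ to mBS 2 and size $M$ to mBS 1. By Lemma 2, mBS 2 costs at most $m/(1-\delta)$, and mBS 1 costs at most a finite multiple of $C_1$. Let $C_1\downarrow0$ and then $\delta\downarrow0$. ∎

*Proof of the upper bound.* Order the mBSs so that $c_i=g_i(1)$ is non-decreasing, and let $K'=\min(K,\lceil2\rho\rceil)$. Fix a size-aware policy $\pi$ of finite cost. We construct a size-blind policy that uses only mBSs $1,\dots,K'$, and we put hats on its variables.

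The new policy simulates $\pi$ on the past sizes and service variables. For $i\le K'$, the *debt* $d_i$ is the number of packets that $\pi$ has sent to mBS $i$, minus the number that the new policy has sent there. If some debt is non-negative, the next file is *directed* to an mBS of largest debt. Otherwise it is *marked* and sent to one of the $K'$ mBSs uniformly at random.

If $K'=K$, the debts sum to zero and no file is marked. If $K'<K$, then $m/K'\le\mu_i/2$. In both cases, the conditional mean marked input of mBS $i$ is at most $\mu_i/2$.

**Step 1: the debts are bounded above.** Let $h_k=M\sum_{l=k}^{K'-1}1/l$. We show by induction on time that every set $I\subseteq\{1,\dots,K'\}$ of size $k$ has total debt at most $kh_k$. For $k=K'$, the total never increases. For $k<K'$, there are three possibilities.

- The new policy sends the file into $I$. Then the total does not increase.
- The file is marked. Then all debts were negative, so the new total is at most $M\le kh_k$.
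- The file is directed to some $i\notin I$. Then the mean debt of $I$ was at most that of $I\cup\{i\}$. So the new total is at most $kh_{k+1}+M=kh_k$.

In particular, $d_i\le h:=h_1\le M(1+\ln K')$.

**Step 2: comparison of the queues.** At all times, the real backlog minus the simulated backlog of mBS $i$ is at most $h-d_i$. Indeed, an arrival changes both sides equally. Service leaves the left side at most its previous positive part, and $h-d_i\ge0$.

Just after a file is directed to mBS $i$, we have $d_i\ge-M$. So the position of the last directed packet exceeds the simulated backlog by at most $h+M$. Later services and arrivals preserve this bound, and all packets behind that one are marked. With $X_i'$ counting marked packets, we obtain
$$\hat X_i(n)\le X_i(n)+(h+M)1\{\hat X_i(n)>0\}+X_i'(n).$$

A non-empty mBS serves at least one packet in a slot with probability $1-(1-r_i)^L\ge\mu_i/(1+\mu_i)$. Therefore
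$$C_i\sum_{n\le N}P(\hat X_i(n)>0)\le c_i\sum_{n\le N}E[\hat Y_i(n)].$$
Apply Lemma 2 to the marked packets, with $\ell=\mu_i/2$ and $g_i(j)\le Mc_ij$. Rearranging at each finite horizon and passing to the limit gives
$$C_i\langle\hat X_i\rangle\le2C_i\langle X_i\rangle+2(h+2M)c_i\langle\hat Y_i\rangle.\tag{12}$$

**Step 3: summation.** By Step 1, $\langle\hat Y_i\rangle\ge\langle Y_i\rangle$ for $i\le K'$. These surpluses add up to $\sum_{i>K'}\langle Y_i\rangle$. The ordering of the $c_i$, the inequality $c_ij\le g_i(j)$ and Lemma 1 now give
$$\sum_{i\le K'}c_i\langle\hat Y_i\rangle\le\sum_{i\le K}c_i\langle Y_i\rangle\le3J(\pi).$$
Summing (12), we conclude that $J_{\rm b}\le\big(2+6M(3+\ln K')\big)J(\pi)$. ∎

## IX. Conclusions and Future Work

We determined how far the optimal size-blind cost in the model of [1] can be improved by observing file sizes. With unrestricted holding costs, the worst-case factor is $\Theta(\sqrt M)$ when every mBS can carry the load by itself, and $\Theta(M)$ under any fixed relaxation of that condition. In the first regime, a policy that reads the current size and one backlog is within a constant factor of the clairvoyant optimum.

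These are worst-case results with large, unoptimized constants, and they do not imply large gains at the parameters simulated in [1]. Our upper bounds on the loss concern the best size-blind policy; we have not compared the Whittle index policy with that policy. Two questions remain: whether the factor $1+\ln\rho$ in Theorem 3 can be removed, and what the sharp constant in front of $\sqrt M$ is.
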